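\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\am}{\mathfrak a}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Repart}{Re}

\title{Sharp Constants and the Exact Mismatch Threshold for Phase-Adapted Neural Networks on STSAFT-Modulation Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

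\begin{document}
\maketitle

\begin{abstract}
Hu, Liu, Liu and Shen proved that phase-adapted shallow networks approximate weighted STSAFT-modulation spaces of order $n+1$ in $W^{n,r}(\Omega)$ at the rate $N^{-1/2}$. We obtain estimates with explicit leading constants, and we allow the phases of the dictionary and of the target class to differ. For Gaussian windows and the standard activations, the error on the unit ball of a fixed class of order $s>n$ is at most
\[
(1+o(1))\,(2\pi)^n|\Omega|^{1/r}\Big(\frac{|\Omega|}{N-\Delta}\Big)^{s-n},\qquad 1\le r\le\infty,
\]
uniformly for $\Delta\le(1-\eps)N$. Here $2\pi\Delta$ is the total variation of the phase difference on the interval $\Omega$. For the Gaussian dictionary, the constant is attained when $r=\infty$ and $n\le1$, and $N=\Delta$ is the threshold for convergence for all $n$ and $r$. For every smooth tempered activation and arbitrary Schwartz windows, the rate $N^{-1/2}$ in $W^{n,2}(\Omega)$ holds at order $n+\frac12$ with asymptotic constant $(2\pi)^n|\Omega|/2$, which is best possible for $n\le1$. We also compute the limit of the best approximation error for a mismatched chirp. The main construction reproduces complex band-limited functions with one Gaussian per shortest wavelength, which is half the Nyquist density.
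\end{abstract}

\section{Introduction}

Modulation spaces measure a function through the size of its short-time Fourier transform (STFT) \cite{Gro}. If the Fourier kernel is replaced by that of a special affine Fourier transform (SAFT), one obtains the short-time special affine Fourier transform (STSAFT). The resulting spaces consist of functions concentrated near a tilted line in the time--frequency plane. A neural dictionary is adapted to that line by multiplying its atoms by a quadratic phase.

Following Barron's sampling method \cite{Bar}, Abdeljawad and Cordero \cite{AC} proved the rate $N^{-1/2}$ for windowed networks on modulation spaces; metaplectic dictionaries are treated in \cite{ACC}. Hu, Liu, Liu and Shen \cite[Theorem 3.1]{HLLS} obtained this rate in $W^{n,r}(\Omega)$, $2\le r<\infty$, for STSAFT-modulation spaces of frequency order at least $n+1$ and a dictionary with the same phase. For a target of chirp rate $\kappa$ and a dictionary of chirp rate $\lambda$, their bound contains the factor $\br\lambda^n\br{\kappa-\lambda}^{n+3/2-1/r}$. They stress that this compares upper bounds and gives no threshold for the best error.

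In one dimension, faster exponents follow from classical ideas. Optimal orders on Sobolev and Besov-type classes are known for smooth activations \cite{Mh,Pin}, for Gaussians of variable width \cite{HR}, and for prescribed localized ridge features \cite{BD}. The number of components needed to approximate a Gaussian mixture is known up to constant factors \cite{MWY}; see also \cite{SGA} for Gaussian approximation by way of exponential sums. To locate a threshold one needs more than an order, namely the exact number of atoms per wavelength. This resolution constant is $2$ for Fourier series and $\pi$ for polynomials \cite{AH}, and it is one pole per wavelength for unitary rational approximation of a pure tone \cite{JS}. We show that one neuron per wavelength suffices for windowed networks, and that the Gaussian dictionary cannot do with less.

Specifically, let the dictionary have phase $\Phi_A$ and the target class have phase $\Phi_B$, and put $\Delta=\frac1{2\pi}\int_\Omega|\Phi_A'-\Phi_B'|$. Our main estimate says that, to leading order, mismatch replaces $N$ by $N-\Delta$. Its cost is therefore additive in the width. The target space is of type $M^{\infty,1}$. At order $n+1$ it contains all the spaces of \cite[Theorem 3.1]{HLLS}, and the rate there is $N^{-1}$.

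There are four contributions. First, Theorem~\ref{thm:main} gives the estimate just described, with an explicit constant and uniformly in both phases. Second, Theorem~\ref{thm:smooth} gives the $N^{-1/2}$ theorem in $W^{n,2}$ at order $n+\frac12$, with a constant that is the same for all smooth activations and all windows. Third, Theorem~\ref{thm:lower} shows that the threshold and, in the cases specified there, the constants cannot be improved, even with unrestricted weights. Fourth, Theorem~\ref{thm:chirp} identifies the limiting error for the chirp family of \cite{HLLS}.

Several tools are borrowed. Lattice sampling by wide Gaussians is standard \cite{MS,HR,BD}. The idea that moving the nodes doubles the resolution comes from Gauss quadrature, which is used for positive mixtures in \cite{MWY}. Polynomials are generated by difference quotients as in \cite{Mh,Pin,CB}. Our count of sign changes adapts the heat-flow argument of Kalai, Moitra and Valiant \cite{KMV}, and crossing counts were used for network lower bounds in \cite{Tel}. The main new ingredient is Proposition~\ref{prop:core}, which halves the Nyquist density for complex targets by perturbing the weights, centres and widths of a lattice with slowly rotating coefficients.

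\section{Preliminaries}

Throughout, $\Omega$ is a bounded open interval, $n\ge0$ is an integer, $1\le r\le\infty$, $s>n$ and $\alpha=s-n$. The norm of $W^{n,r}$ is the $\ell^r$ norm of $(\|h^{(j)}\|_{L^r})_{0\le j\le n}$. We write $\br\xi=(1+\xi^2)^{1/2}$, $e_\xi(x)=e^{2\pi i\xi x}$ and $\hat h(\xi)=\int h\,\overline{e_\xi}$, and $m(D)$ is the Fourier multiplier with symbol $m$. Constants may depend on $\Omega,n,r,s$, the activation, the windows, and auxiliary parameters already chosen. They depend on the SAFT parameters only when these are declared fixed.

\subsection{The Short-Time Special Affine Fourier Transform}

Let $V_gf(y,\xi)=\int f(x)\overline{g(x-y)}e^{-2\pi i\xi x}dx$. For SAFT parameters $A=(a,b,c,d,p_0,q_0)$ with $b\ne0$, put $\Phi_A(x)=(ax^2+2p_0x)/(2b)$. The STSAFT satisfies \cite[(2.9)]{HLLS}
\[
|S_g^Af(y,w)|=(2\pi|b|)^{-1/2}\big|V_g(e^{i\Phi_A}f)\big(y,w/(2\pi b)\big)\big|.
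\]
We use $A$ for the dictionary and $B$ for the target, and set
\[
\Theta=\Phi_A-\Phi_B,\qquad \Delta=\frac1{2\pi}\int_\Omega|\Theta'|,\qquad \Lambda=\max_{\overline\Omega}|\Phi_B'|.
\]
All norms on affine functions are equivalent, so $|\Theta'|+|\Theta''|\le C\Delta$ on any fixed bounded set. The same fact and Leibniz' rule give the following. If $\psi$ is a real polynomial of degree at most two and $M\ge\max(1,\|\psi'\|_{L^\infty(\Omega)})$, then, with all norms taken on $\Omega$,
\begin{align}
\|(he^{i\psi})^{(j)}-(i\psi')^jhe^{i\psi}\|_\infty&\le CM^{j-1}\|h\|_{W^{j,\infty}},\label{eq:lead}\\
\|he^{i\psi}\|_{W^{n,r}}&\le C\sum_{j\le n}M^{n-j}\|h^{(j)}\|_\infty.\label{eq:mult}
\end{align}

\subsection{Function Spaces}

Sharp constants require a specific norm. With $g_0(x)=e^{-\pi x^2}$, put
\[
\|f\|_{s,B}=\int_\R\sup_y|V_{g_0}(e^{i\Phi_B}f)(y,\xi)|\,\br\xi^s\,d\xi .
\]
This is a norm on the STSAFT-modulation space $M^{\infty,1}_{1\otimes v_s,B}$. Each space in \cite[Theorem 3.1]{HLLS} embeds in $M^{1,1}_{1\otimes v_{n+1},A}$ by \cite[(3.7)]{HLLS}, and hence in $M^{\infty,1}_{1\otimes v_{n+1},A}$. A pure tone has norm
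\begin{equation}\label{eq:tone}
\|e^{-i\Phi_B}e_\xi\|_{s,B}=\int e^{-\pi(\zeta-\xi)^2}\br\zeta^sd\zeta\sim|\xi|^s\qquad(|\xi|\to\infty).
\end{equation}

\begin{lemma}\label{lem:rep}
Let $\|f\|_{s,B}\le1$. Put $a_\xi(x)=V_{g_0}(e^{i\Phi_B}f)(x,\xi)$ and $\am_k(\xi)=\|a_\xi\|_{W^{k,\infty}(\R)}$, and for $I\subset\R$ put $f_I=e^{-i\Phi_B}\int_Ia_\xi e_\xi\,d\xi$. Then
\[
f=f_\R,\qquad \int\am_0(\xi)\br\xi^sd\xi\le1,\qquad\int\am_k(\xi)\br\xi^sd\xi\le C_k .
\]
Moreover $\|f_I\|_{W^{n,r}(\Omega)}\le C(1+\Lambda)^n$, and for $X\ge1$,
\begin{equation}\label{eq:tail}
\|f-f_{[-X,X]}\|_{W^{n,r}(\Omega)}\le\big(|\Omega|^{1/r}+C/X\big)(2\pi X+\Lambda)^nX^{-s}.
\end{equation}
\end{lemma}

\begin{proof}
Apply Fourier inversion to $e^{i\Phi_B}f\,g_0(\cdot-y)$ and evaluate at $y$. Since $g_0(0)=1$, this gives $f=f_\R$. Up to sign, $a_\xi^{(k)}$ is an STFT with window $g_0^{(k)}$. The bound on $\am_k$ therefore follows from the equivalence of the modulation norms defined by different Schwartz windows \cite[Proposition 11.3.2]{Gro}. By \eqref{eq:lead}, with $M=\max(1,2\pi|\xi|+\Lambda)$,
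\[
\|e^{-i\Phi_B}a_\xi e_\xi\|_{W^{n,r}(\Omega)}\le|\Omega|^{1/r}M^n\am_0(\xi)+CM^{n-1}\am_n(\xi).
\]
Integrate in $\xi$, using that $(2\pi t+\Lambda)^nt^{-s}$ decreases for $t>0$.
\end{proof}

\subsection{Phase-Adapted Dictionaries}

Let $\phi,g$ be nonzero Schwartz functions, and let $\sigma$ be an activation such that $H=\sigma\,\phi(\cdot-t_0)$ is a nonzero element of $W^{n,\infty}(\R)$. After reparametrization, the dictionary of \cite{HLLS} is
\[
\D_A=\{e^{-i\Phi_A(x)}H(\omega x+\beta)g(x-y):\ \omega,\beta,y\in\R\}.
\]
Let $\Sigma_N(\D_A)$ be the set of complex linear combinations of at most $N$ atoms, and put
\[
E_N(f;\D_A)=\inf_{v\in\Sigma_N(\D_A)}\|f-v\|_{W^{n,r}(\Omega)},\qquad \E_N(A,B)=\sup_{\|f\|_{s,B}\le1}E_N(f;\D_A).
\]
For $\tau>0$ define $G_\tau$ by $\hat G_\tau(\xi)=e^{-\tau\xi^2}$. A \emph{Gaussian} is a nonzero complex multiple of a translate of some $G_\tau$. We consider three hypotheses.
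\begin{itemize}
\item[(S)] $H$ is a Schwartz function.
\item[(G)] $\phi$ and $g$ are Gaussians, and $\sigma(\cdot+\beta)/\sigma(\beta)\to1$ in $W^{n,\infty}_{\rm loc}$ as $\beta\to+\infty$.
\item[(G$_0$)] $\phi$ and $g$ are Gaussians, and $\sigma\equiv1$.
\end{itemize}
Hypothesis (S) holds for arbitrary windows if $\sigma$ is smooth and tempered, meaning that each derivative has polynomial growth. Hypothesis (G) covers the logistic function, $\tanh$, softplus and the powers $t_+^k$ with $k\ge n$. In particular it covers the Gaussian-window ReLU networks of \cite{HLLS}. We call (G$_0$) the Gaussian dictionary. It satisfies (S) and (G), and a Gaussian activation gives a dictionary of the same kind.

\begin{lemma}\label{lem:red}
Under {\rm(G)}, the error $E_N(f;\D_A)$ is at most the error for the dictionary {\rm(G$_0$)} with the same windows.
\end{lemma}

\begin{proof}
Fix $\omega,\beta',y'$. For every $\beta$ we can choose $y$ so that $\phi(\omega x+\beta-t_0)g(x-y)$ is a multiple of $\phi(\omega x+\beta'-t_0)g(x-y')$, by matching the linear terms of the exponents. Multiply by $\sigma(\omega x+\beta)/\sigma(\beta)$ and let $\beta\to\infty$. This shows that each atom of (G$_0$) is a limit in $W^{n,\infty}(\Omega)$ of multiples of atoms of $\D_A$.
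\end{proof}

\subsection{Polynomial Approximation and Sign Changes}

We use two classical results. The first is Jackson's theorem \cite{DL}, applied to $h^{(n)}$: for $m\ge n$ and $h\in C^m(\overline\Omega)$, some polynomial of degree less than $k$ approximates $h$ in $W^{n,\infty}(\Omega)$ within $C_mk^{n-m}\|h\|_{W^{m,\infty}(\Omega)}$.

For the second, let $Z(F)$ be the supremum of those $k$ for which the real function $F$ takes nonzero values of alternating sign at $k+1$ increasing points, with $Z(0)=0$. Upper bounds on $Z$ pass to pointwise limits. The Gaussian kernel diminishes variation \cite{Kar}: $Z(G_\tau*F)\le Z(F)$ for bounded piecewise continuous $F$.

Let $\G_{N,n}$ consist of the sums of at most $N$ terms, each a Gaussian times a polynomial of degree at most $n$. Put $d_n=\lfloor n/2\rfloor+1$, so that $d_0=d_1=1$.

\begin{lemma}[cf.\ \cite{KMV}]\label{lem:sign}
Every real-valued $v\in\G_{N,n}$ satisfies $Z(v)\le2d_nN$.
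\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. Write $v=\sum_{j\le N}Q_j(\partial)G_{\tau_j}(\cdot-y_j)$ with real polynomials $Q_j$ of degree at most $n$. By relabelling and a small perturbation, assume $\tau_N<\tau_j$ for $j<N$. Then
\[
v=G_{\tau_N}*\big(F+Q_N(\partial)\delta_{y_N}\big)
\]
with a real $F\in\G_{N-1,n}$. If $F\not\equiv0$, then by analyticity we may also move $y_N$ slightly so that $F(y_N)\ne0$.

On $[y_N,y_N+(n+1)h)$, replace $F$ by the step function with $n+1$ steps of length $h$ whose moments up to order $n$ are those of $Q_N(\partial)\delta_{y_N}$. It exists because a polynomial of degree at most $n$ with mean zero on $n+1$ disjoint intervals vanishes. By scaling, its $L^1$ norm is $O(h^{-n})$. Call the modified function $F_h$. Taylor's formula gives $G_{\tau_N}*F_h\to v$ pointwise as $h\to0$.

If $F\equiv0$, then $Z(F_h)\le n$. Otherwise, for small $h$, the steps lie inside an interval on which $F$ has constant sign. They add an even number of sign changes, at most $n+2$, and hence at most $2d_n$. In both cases $Z(G_{\tau_N}*F_h)\le2d_nN$.
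\end{proof}

\section{Sharp Approximation of STSAFT-Modulation Spaces}

\subsection{Local Approximation with Gaussian Windows}

\begin{theorem}[Local approximation, uniformly in the phases]\label{thm:main}
Assume {\rm(G)}, let $0<\eps<1$, and put $X=(N-\Delta)/|\Omega|$. As $N\to\infty$,
\begin{equation}\label{eq:main}
\E_N(A,B)\le(1+o(1))\,|\Omega|^{1/r}\,(2\pi X+\Lambda)^nX^{-s},
\end{equation}
uniformly over all SAFT parameters $A,B$ with $\Delta\le(1-\eps)N$.
\end{theorem}

The proof rests on the following proposition. As motivation, a complex function with spectrum in $(-1,1)$ has four real degrees of freedom per unit length, and a Gaussian has four real parameters. The construction uses all four.

\begin{proposition}[One Gaussian per wavelength]\label{prop:core}
Let $m\in C_c^\infty((-1,1))$, $0<\eps<1$ and $P>0$. There is $T_0$ such that, for $T\ge T_0$ and every measurable $h:\R\to\C$ with $|h|\le\mathbf 1_{[0,T]}$, some sum $v$ of at most $(1+\eps)T$ Gaussians satisfies
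\[
\|m(D)h-v\|_{W^{n,\infty}(\R)}\le T^{-P}.
\]
\end{proposition}

\begin{proof}
Choose $0<\theta\le\eps/100$ so that $\supp m\subset(-b,b)$, where $b=1-4\theta$. Choose $c$ with $c\,((1-3\theta)^2-b^2)\ge P+2$, and an integer $L\ge c+P+2$. Put
\[
\tau=c\log T,\qquad w(x)=1+\dist(x,[0,T]).
\]
We take $T$ large, so that $\tau\ge2$. All constants below are independent of $T$ and $h$.

Define the Schwartz function $F$ by $\hat F=m\,e^{\tau\xi^2}\hat h$. Each derivative of $me^{\tau\xi^2}$ is $O(e^{\tau b^2})$, since $\supp m$ is a compact subset of $(-b,b)$. The corresponding kernel is therefore $O(e^{\tau b^2}\br x^{-L-2})$, and
\begin{equation}\label{eq:F}
|F(x)|\le Ce^{\tau b^2}w(x)^{-L}.
\end{equation}

\emph{Step 1: $7T$ Gaussians suffice.} By Poisson summation, $\frac12\sum_kF(k/2)G_\tau(\cdot-k/2)$ has Fourier transform $e^{-\tau\xi^2}\sum_j\hat F(\xi+2j)$. This equals $m\hat h$ on $[-1,1]$ and is $O(Te^{\tau(b^2-\xi^2)})$ elsewhere. Keep only the terms with $k/2\in[-T,2T]$. By \eqref{eq:F}, the total error in $W^{n,\infty}(\R)$ is at most
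\[
CTe^{-\tau(1-b^2)}+Ce^{\tau b^2}T^{1-L}\le CT^{-P-1}.
\]
This proves the proposition with $7T$ in place of $(1+\eps)T$, for every $m$ and $P$.

\emph{Step 2: a linear problem.} We consider sequences $z_k=(a_k,u_k,t_k)\in\C\times\R\times\R$, $k\in\Z$, and continuous functions $Y:\R\to\C$, with the norms
\[
\|z\|=\sup_kw(k)^L|z_k|,\qquad\|Y\|=\sup_xw(x)^L|Y(x)|.
\]
Put
\[
\ell_k(\xi)=a_k-iu_k\xi-t_k\xi^2,\qquad \mathcal Lz(\xi)=\sum_ke^{2\pi i(\theta-\xi)k}\ell_k(\xi),\qquad \Xi=\{3\theta\le|\xi|\le1-3\theta\}.
\]
We construct a real-linear map $\mathcal R:Y\mapsto z$ such that $\|\mathcal RY\|\le C\|Y\|$ and $\mathcal L\mathcal RY=\hat Y$ on $\Xi$.

For a sequence $a$ write $\hat a(\zeta)=\sum_ka_ke^{-2\pi ik\zeta}$. For a function $q$ on $(0,1)$ write $q^*(\zeta)=\overline{q(1-\zeta)}$. A sequence is real exactly when its transform is fixed by $*$. Take a real $\varpi=\varpi^*\in C_c^\infty((0,1))$ equal to $1$ on $[2\theta,1-2\theta]$. For $0<\zeta<1$ and $\xi=\zeta+\theta$, set $q(\zeta)=\hat Y(\xi)-\hat Y(\xi-1)$ and
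\[
\hat t=-\frac{\varpi\,(q+q^*)}{4\theta},\qquad \hat u=i\big(\varpi q+(2\xi-1)\hat t\,\big),\qquad \hat a=\varpi\hat Y(\xi)+i\xi\hat u+\xi^2\hat t .
\]
Then $\hat t=\hat t^*$. Since $(2\xi-1)+(2\xi-1)^*=4\theta$, we also have
\[
\hat u-\hat u^*=i\big(\varpi(q+q^*)+4\theta\hat t\,\big)=0 .
\]
So $t$ and $u$ are real. This is where the rotation $\theta\ne0$ is needed.

Each of $\hat a,\hat u,\hat t$ is a finite sum of terms $\varpi_1(\zeta)\hat Y_1(\zeta+c_1)$ with fixed $\varpi_1\in C_c^\infty((0,1))$, fixed $c_1\in\R$, and $Y_1\in\{Y,\overline Y\}$. Taking Fourier coefficients gives $|z_k|\le C\int|Y(x)|\br{x-k}^{-L-2}dx$. Since $w(k)\le(1+|x-k|)w(x)$, we obtain $\|z\|\le C\|Y\|$. Finally,
\[
\mathcal Lz(\xi)=\hat a-i\xi\hat u-\xi^2\hat t=\varpi\hat Y(\xi),\qquad
\mathcal Lz(\xi)-\mathcal Lz(\xi-1)=-i\hat u-(2\xi-1)\hat t=\varpi q .
\]
Thus $\mathcal Lz=\hat Y$ on $[3\theta,1-\theta]\cup[-1+3\theta,-\theta]$, which contains $\Xi$.

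\emph{Step 3: the nonlinear problem.} Fix $\chi_1\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$, and define the function $\mathcal N(z)$ by
\[
\widehat{\mathcal N(z)}(\xi)=\sum_ke^{2\pi i(\theta-\xi)k}\,\chi_1(\xi)\big(e^{\ell_k(\xi)}-1-\ell_k(\xi)\big).
\]
Let $\|z\|,\|z'\|\le1$. Replacing $z_k$ by $z_k'$ changes $\chi_1(e^{\ell_k}-1-\ell_k)$ by at most $C(|z_k|+|z_k'|)|z_k-z_k'|$ in $C^{L+2}$. The $k$th term of $\mathcal N(z)(x)$ therefore changes by at most a constant times this quantity times $\br{x-k}^{-L-2}$. Hence
\[
\|\mathcal N(z)-\mathcal N(z')\|\le C(\|z\|+\|z'\|)\|z-z'\|,\qquad\mathcal N(0)=0 .
\]
Let $M=C_1e^{\tau b^2}$ with $C_1$ a large constant. By \eqref{eq:F}, the map $z\mapsto\mathcal R(F/M-\mathcal N(z))$ is a contraction of a closed ball about $0$ of fixed radius less than $1$. Its fixed point satisfies
\begin{equation}\label{eq:fixed}
M\sum_ke^{2\pi i(\theta-\xi)k}\big(e^{\ell_k(\xi)}-1\big)=\hat F(\xi)\quad(\xi\in\Xi),\qquad |z_k|\le w(k)^{-L}.
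\end{equation}

Take $\chi\in C_c^\infty((-2\theta,1+2\theta))$ equal to $1$ on $[-\theta,1+\theta]$, and put
\[
v_1(x)=M\sum_k\chi(k/T)\,e^{2\pi i\theta k+a_k}\,G_{\tau+t_k}\Big(x-k-\frac{u_k}{2\pi}\Big).
\]
This sum has at most $(1+4\theta)T+1$ terms, and
\[
\hat v_1(\xi)=Me^{-\tau\xi^2}\sum_k\chi(k/T)\,e^{2\pi i(\theta-\xi)k}e^{\ell_k(\xi)}.
\]
On $\Xi$ we have $\dist(\xi-\theta,\Z)\ge2\theta$, so Poisson summation gives $\sum_k\chi(k/T)e^{2\pi i(\theta-\xi)k}=O(T^{1-L})$ there. The sum of $|z_k|$ over those $k$ with $\chi(k/T)\ne1$ is also $O(T^{1-L})$. By \eqref{eq:fixed}, $\hat v_1=m\hat h+O(MT^{1-L})$ on $\Xi$. For $|\xi|\ge1-3\theta$ we have $m=0$ and $|\hat v_1|\le CMTe^{-(\tau-1)\xi^2}$. By the choice of $c$ and $L$, the residual $R=m(D)h-v_1$ satisfies
\begin{equation}\label{eq:res}
\int_{|\xi|\ge3\theta}\br\xi^n|\hat R(\xi)|\,d\xi\le CT^{-P-1}.
\end{equation}

\emph{Step 4: the low frequencies.} We have $\|R\|_\infty\le CT^{c+1}$. Outside $[-T,2T]$ we have $R=O(T^{-P-1})$, because $m(D)$ has a Schwartz kernel and the Gaussians in $v_1$ have variance $O(\log T)$. Take $m_1\in C_c^\infty((-1,1))$ equal to $1$ on $[-\frac34,\frac34]$. Together with \eqref{eq:res}, these bounds give
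\[
\big\|R-m_1\big(D/(4\theta)\big)(R\,\mathbf 1_{[-T,2T]})\big\|_{W^{n,\infty}(\R)}\le CT^{-P-1}.
\]
Apply Step 1 in the variable $4\theta(x+T)$, with multiplier $m_1$, length $12\theta T$ and exponent $P+c+2$. It gives a sum $v_2$ of at most $84\theta T$ Gaussians with $\|R-v_2\|_{W^{n,\infty}(\R)}\le CT^{-P-1}$. The sum $v=v_1+v_2$ has at most $(1+88\theta)T+1\le(1+\eps)T$ terms.
\end{proof}

We use the proposition in a rescaled form. Let $J$ be a compact interval and $\eps,P>0$. For large $K$ and every smooth $h$ supported in $J$, there is a sum $v$ of at most $(1+\eps)K|J|$ Gaussians with
\begin{equation}\label{eq:scaled}
\|h-v\|_{W^{n,\infty}(\R)}\le K^{-P}\|h\|_\infty+C\int_{|\zeta|\ge K}|\zeta|^n|\hat h(\zeta)|\,d\zeta .
\end{equation}
To see this, choose $0<\eps'<1$ with $(1+\eps')^2\le1+\eps$, and take $0\le m\le1$ with $m(\xi)=1$ for $|\xi|\le(1+\eps')^{-1}$. Dilate by $(1+\eps')K$ and apply the proposition with $\eps'$ and exponent $P+n+1$. The integral in \eqref{eq:scaled} bounds the part of $h$ removed by the multiplier.

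\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:red} we may assume (G$_0$). Let $\|f\|_{s,B}\le1$, fix $0<\eta<1$, and put $X'=(1-\eta)X$. Note that $X\asymp N$.

Divide $\Omega$ into $M$ equal intervals, and enlarge each by $|\Omega|/M^2$ at both ends to obtain compact intervals $J_1,\dots,J_M$. Take smooth $\chi_j$ supported in $J_j$ with $\sum_j\chi_j=1$ on $\Omega$, and set
\[
K_j=X'+\frac1{2\pi}\max_{J_j}|\Theta'|+\frac NM .
\]
Since $|\Theta'|+|\Theta''|\le CN$ on these intervals,
\[
\sum_jK_j|J_j|\le X'|\Omega|+\Delta+CN/M\le(1-\eta\eps+C/M)N,
\]
with $C$ independent of $M$. Fix $M$ so that the sum is at most $(1-\eta\eps/2)N$. Then $K_j\asymp N$.

The functions
\[
h_j=\frac{\chi_j}{g}\,e^{i\Phi_A}f_{[-X',X']}=\int_{-X'}^{X'}\frac{\chi_ja_\xi}{g}\,e^{i(\Theta+2\pi\xi x)}\,d\xi
\]
are uniformly bounded. Let $|\zeta|\ge K_j$ and $|\xi|\le X'$. On $J_j$, the derivative of the quadratic phase $\Theta+2\pi(\xi-\zeta)x$ has modulus at least $2\pi(|\zeta|-K_j+N/M)\ge c|\zeta|$, and its second derivative is $O(|\zeta|)$. Repeated integration by parts and Lemma~\ref{lem:rep} give $|\hat h_j(\zeta)|\le C_k|\zeta|^{-k}$ for every $k$.

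By \eqref{eq:scaled}, there are sums $v_j$ of at most $(1+\eta\eps/2)K_j|J_j|$ Gaussians with $\|h_j-v_j\|_{W^{n,\infty}}\le CN^{-s-1}$. Hence $v=e^{-i\Phi_A}g\sum_jv_j$ belongs to $\Sigma_N(\D_A)$. Since $|\Phi_A'|\le\Lambda+CN$ on $\Omega$, estimate \eqref{eq:mult} gives
\[
\|f_{[-X',X']}-v\|_{W^{n,r}(\Omega)}\le C(N+\Lambda)^nN^{-s-1}.
\]
Adding \eqref{eq:tail} at $X'$ proves \eqref{eq:main} with an extra factor $(1-\eta)^{-s}$, uniformly in $f,A,B$. Let $\eta\to0$.
\end{proof}

\subsection{Local Approximation with General Dictionaries}

Up to constant factors, the preceding estimate holds under weaker hypotheses. The argument is the polynomial method of \cite{Mh,Pin,CB}, with the dependence on the phases recorded.

\begin{proposition}\label{prop:order}
Assume {\rm(S)}, or assume that $g$ is a Gaussian. There is $c_0>0$ such that, whenever $\Delta,X\le c_0N$ and $\|f\|_{s,B}\le1$,
\begin{equation}\label{eq:low}
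E_N(f_{[-X,X]};\D_A)\le C_P(N+\Lambda)^nN^{-P}\qquad\text{for every }P>0.
\end{equation}
Consequently, $\E_N(A,B)\le C(N+\Lambda)^nN^{-s}$ for $\Delta\le c_0N$.
\end{proposition}

\begin{proof}
We first claim that $e^{-i\Phi_A}Q\,g(\cdot-y)$ lies in the $W^{n,\infty}(\Omega)$-closure of $\Sigma_k(\D_A)$ for each polynomial $Q$ of degree less than $k$. Under (S), $H^{(k)}$ has no zero on some interval. By Rolle's theorem there is $\beta$ with $H^{(j)}(\beta)\ne0$ for all $j<k$. Difference quotients in $\omega$ at the nodes $0,h,\dots,(k-1)h$ then converge to $x^jH^{(j)}(\beta)$, $j<k$. If $g$ is a Gaussian, take $\omega=0$ and $H(\beta)\ne0$. Difference quotients in $y$ give $g^{(j)}(\cdot-y)$, which is $g(\cdot-y)$ times a polynomial of exact degree $j$. The claim follows in both cases.

By compactness, there are $y_1,\dots,y_M$ and smooth $b_1,\dots,b_M$ with $\sum_jb_j\,g(\cdot-y_j)=1$ on $\overline\Omega$. Bounded $N$ is covered by Lemma~\ref{lem:rep}, so let $N$ be large and $k=\lfloor N/(2M)\rfloor$.

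For $|\xi|\le X$, the entire function $e^{i\Theta}e_\xi$ is bounded by $e^{Cc_0N}$ on the complex disc of radius $|\Omega|$ about the midpoint of $\Omega$. Its Taylor polynomial of degree $k-1$ thus has error at most $Ck^n2^{-k}e^{Cc_0N}$ in $W^{n,\infty}(\Omega)$. For small $c_0$ this decays exponentially in $N$. Apply Jackson's theorem to $b_ja_\xi$ and multiply the two polynomials. It follows that $b_ja_\xi e^{i\Theta}e_\xi$ is within $C_mN^{2n-m}\am_m(\xi)$ of the space of polynomials of degree less than $2k$.

The distance to a subspace is a seminorm, so this bound can be integrated over $|\xi|\le X$. The claim and \eqref{eq:mult} now give \eqref{eq:low} with $2kM\le N$ atoms. The last assertion follows from \eqref{eq:tail} with $X=c_0N$.
\end{proof}

\begin{corollary}
If {\rm(S)} holds or $g$ is a Gaussian, then \cite[Theorem 3.1]{HLLS} holds with $N^{-1}$ in place of $N^{-1/2}$, for all $1\le r\le\infty$. Under {\rm(G)}, for fixed $A$ and uniformly in $f$,
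\[
E_N(f;\D_A)\le(1+o(1))\,(2\pi)^n|\Omega|^{1+1/r}N^{-1}\|f\|_{n+1,A}.
\]
\end{corollary}

\begin{proof}
Take $B=A$ and $s=n+1$ in Proposition~\ref{prop:order} and Theorem~\ref{thm:main}.
\end{proof}

For $r=2$ and $\alpha\le\frac12$ there is a smaller constant than that of \eqref{eq:main}, valid for arbitrary windows. For $r<\infty$ put
\[
\gamma_{\alpha,r}=\max_{0\le\rho\le1}\rho^\alpha(1-\rho)^{1/r}.
\]

\begin{theorem}[A constant independent of the activation]\label{thm:smooth}
Assume {\rm(S)} or {\rm(G)}. Let $r=2$, let $0<\alpha\le\frac12$, and fix $A,B$. Then
\begin{equation}\label{eq:smooth}
\limsup_{N\to\infty}N^\alpha\E_N(A,B)\le\gamma_{\alpha,2}\,(2\pi)^n|\Omega|^{\alpha+1/2}.
\end{equation}
For $s=n+\frac12$, the rate is $N^{-1/2}$ and the constant is $(2\pi)^n|\Omega|/2$.
\end{theorem}

We first show that every smooth activation resolves a single oscillation with one neuron per wavelength.

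\begin{lemma}\label{lem:wave}
Assume {\rm(S)}. Let $\psi$ be real and smooth on a compact interval $J$, with $\psi'\ne0$ there, and let $0<\eps,\eta<1$. There is $K_0$ with the following property. If $K\ge K_0$ and $a$ is smooth and supported in an interval $J'\subset J$, then some linear combination $v$ of at most $(1+\eps)K\int_{J'}|\psi'|+2$ functions $H(\omega x+\beta)g(x-y)$ satisfies
\[
\|(ae^{2\pi iK\psi}-v)^{(j)}\|_{L^\infty(\R)}\le\eta K^j\|a\|_{W^{n+1,\infty}},\qquad0\le j\le n.
\]
\end{lemma}

\begin{proof}
For $d>0$ and $R\ne0$, Poisson summation gives
\begin{equation}\label{eq:poisson}
\sum_ke^{2\pi i\xi_0k/d}H\Big(\frac{t-k/d}R\Big)=d|R|\sum_j\hat H\big(R(\xi_0+jd)\big)e_{\xi_0+jd}(t).
\end{equation}
Let $R_L$ maximize $|\xi|^L|\hat H(\xi)|$, so that $|\hat H(R_L\xi)|\le|\xi|^{-L}|\hat H(R_L)|$. Put $\theta=\eps/4$.

Take $(\xi_0,d,R)=(1,1+\theta,R_L)$. For $j\ne0,-1$ the frequencies have modulus at least $1+2\theta$. So, for large $L$, a multiple of \eqref{eq:poisson} is arbitrarily close in $W^{n,\infty}(\R)$ to $e_1+c_Le_{-\theta}$ for some $c_L\in\C$. Next take $(\xi_0,d,R)=(-\theta,3\theta,-R_{L'}/\theta)$. Then $R(\xi_0+jd)=R_{L'}(1-3j)$, so multiples of \eqref{eq:poisson} tend to $e_{-\theta}$ as $L'\to\infty$. Subtracting, for any $\eta'>0$ we obtain
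\[
\Psi(t)=\sum_lb_lH\big(\omega_l(t-t_l)\big),\qquad\|\Psi-e_1\|_{W^{n,\infty}(\R)}\le\eta'.
\]
Here the $t_l$ run through two arithmetic progressions of total density $1+\eps$, the $b_l$ are bounded, and $\omega_l$ takes at most two values, both nonzero.

Extend $\psi$ to $\R$ so that $\psi'$ has no zero and is constant near each of $\pm\infty$. For small $\eta'$, the function $\tilde v=a\,\Psi(K\psi)$ satisfies the required estimate with $\eta/2$, for all $K\ge1$. Choose $x_*$ with $g(x_*)\ne0$, put $x_l=\psi^{-1}(t_l/K)$, and define
\[
v(x)=\sum_lb_l\,a(x_l)\frac{g(x_*+x-x_l)}{g(x_*)}H\big(\omega_lK\psi'(x_l)(x-x_l)\big).
\]
This sum has the stated number of nonzero terms. We have $v-\tilde v=\sum_lb_lD_l(K(x-x_l),1/K)$, where
\[
D_l(y,h)=a(x_l)\frac{g(x_*+hy)}{g(x_*)}H\big(\omega_l\psi'(x_l)y\big)-a(x_l+hy)H\Big(\omega_ly\int_0^1\psi'(x_l+thy)\,dt\Big).
\]
Clearly $D_l(y,0)=0$. Both arguments of $H$ have modulus at least $c|y|$, and differentiation produces factors of polynomial growth in $y$. Since $H$ is a Schwartz function,
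\[
|\partial_h\partial_y^jD_l(y,h)|\le C\|a\|_{W^{n+1,\infty}}\br y^{-2}\qquad(j\le n,\ 0\le h\le1).
\]
The points $Kx_l$ form two sets, each separated uniformly in $K$. Summation gives $\|(v-\tilde v)^{(j)}\|_\infty\le CK^{j-1}\|a\|_{W^{n+1,\infty}}$, which suffices for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
By Lemma~\ref{lem:red} we may assume (S). Let $\|f\|_{s,B}\le1$, fix $0<\eps<1$, and put $Y=c_0\lfloor\eps N\rfloor$ and $X=N/|\Omega|$. By \eqref{eq:low}, $\lfloor\eps N\rfloor$ atoms approximate $f_{[-Y,Y]}$ with error $o(N^{-\alpha})$. The measure $d\mu=|\xi|^n\am_{n+1}(\xi)\mathbf 1_{|\xi|>Y}\,d\xi$ has mass $\|\mu\|\le CN^{-\alpha}$.

\emph{Frequency cells.} Fix $L\ge1$, and let $N$ be so large that $Y>L$. A translate of $L\Z$ cuts $\{|\xi|>Y\}$ into intervals $I_j$. A uniformly random translate separates $\xi$ from $\xi'$ with probability at most $|\xi-\xi'|/L$. Hence some translate satisfies
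\begin{equation}\label{eq:grid}
\sum_{j\ne l}\int_{I_j}\int_{I_l}\frac{d\mu(\xi)\,d\mu(\xi')}{|\xi-\xi'|}\le\frac{\|\mu\|^2}L.
\end{equation}
Put $K_j=\inf_{I_j}|\xi|$ and $m_j=\int_{I_j}|\xi|^n\am_0(\xi)\,d\xi$. Then $\sum_jm_jK_j^\alpha\le1$.

\emph{Allocation.} Take the cells with $m_j>0$ in decreasing order of $m_j^2/K_j$, charging $K_j$ for each, until the budget $X$ is spent. The last cell may be taken fractionally. This gives fractions $\rho_j\in[0,1]$ and a level $\vartheta\ge0$ such that $\rho_j=1$ if $m_j^2>\vartheta K_j$, and $\rho_j=0$ if $m_j^2<\vartheta K_j$. Also $\sum_j\rho_jK_j\le X$, with equality if $\vartheta>0$. Since $2/(2\alpha+1)\ge1$,
\[
\sum_j(1-\rho_j)m_j^2+\vartheta X=\sum_j\min(m_j^2,\vartheta K_j)
\le\vartheta^{\frac{2\alpha}{2\alpha+1}}\sum_j(m_jK_j^\alpha)^{\frac2{2\alpha+1}}\le\vartheta^{\frac{2\alpha}{2\alpha+1}}.
\]
Writing $\vartheta=(\rho/X)^{2\alpha+1}$ with $\rho\ge0$, we obtain
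\begin{equation}\label{eq:knap}
\sum_j(1-\rho_j)m_j^2\le X^{-2\alpha}\rho^{2\alpha}(1-\rho)\le\gamma_{\alpha,2}^2X^{-2\alpha}.
\end{equation}

\emph{The network.} If $\rho_j<\eps$, put $\chi_j=0$. Only $O(1)$ indices remain, since $K_j\ge Y$. For each of them take a smooth $0\le\chi_j\le1$ that equals $1$ on a subinterval of $\Omega$ of length $\rho_j|\Omega|$ and is supported in an interval of length $(1+\eps)\rho_j|\Omega|$. We can bound its derivatives in terms of $\eps$ and $\Omega$.

The function $e^{i\Phi_A}\chi_jf_{I_j}$ has the form $a\,e_{\pm K_j}$ with $\|a\|_{W^{n+1,\infty}}\le C_L\int_{I_j}\am_{n+1}$. By Lemma~\ref{lem:wave} with $\psi=\pm x$, at most $(1+\eps)^2N+O(1)$ atoms approximate $\sum_j\chi_jf_{I_j}$ within $C_L\eta\|\mu\|$. Since $\eta$ is arbitrary, this error can be made $o(N^{-\alpha})$.

\emph{The remainder.} By Leibniz' rule,
\[
\Big\|\sum_j(1-\chi_j)f_{I_j}\Big\|_{W^{n,2}(\Omega)}\le\Big\|\sum_jR_j\Big\|_{L^2(\Omega)}+\frac{C\|\mu\|}Y,\qquad R_j=(1-\chi_j)\int_{I_j}(2\pi\xi)^na_\xi e_\xi\,d\xi .
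\]
We have $\|R_j\|_{L^2(\Omega)}^2\le(2\pi)^{2n}m_j^2(1-\rho_j)|\Omega|/(1-\eps)$. One integration by parts gives
\[
\Big|\int_\Omega(1-\chi_j)(1-\chi_l)a_\xi\overline{a_{\xi'}}\,e_{\xi-\xi'}\,dx\Big|\le\frac{C\am_1(\xi)\am_1(\xi')}{|\xi-\xi'|},
\]
with $C$ independent of $L$. By \eqref{eq:grid} and \eqref{eq:knap},
\[
\Big\|\sum_jR_j\Big\|_{L^2(\Omega)}^2\le\Big(\frac{(2\pi)^{2n}\gamma_{\alpha,2}^2|\Omega|^{2\alpha+1}}{1-\eps}+\frac CL\Big)N^{-2\alpha}.
\]
All estimates are uniform in $f$, and for large $N$ we have used at most $(1+4\eps)N$ atoms. Let $N\to\infty$, then $L\to\infty$, then $\eps\to0$. Since $\E_N$ is nonincreasing in $N$, this proves \eqref{eq:smooth}.
\end{proof}

\subsection{Optimality of the Constants and of the Threshold}

\begin{theorem}[Optimality]\label{thm:lower}
Assume {\rm(G$_0$)} and let $0<\eps<1$. Except in {\rm(ii)}, the parameters $A,B$ may vary with $N$.
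\begin{itemize}
\item[\rm(i)] Let $r=\infty$ and $\Delta\le(1-\eps)N$. Suppose that $n=0$, or that $n=1$ and $\Lambda=o(N)$. Suppose also that $\Theta$ is monotone on $\Omega$, or that $\Delta=o(N)$. Then \eqref{eq:main} is an asymptotic equality:
\[
\E_N(A,B)\sim(2\pi)^n\Big(\frac{|\Omega|}{N-\Delta}\Big)^{\alpha}.
\]
\item[\rm(ii)] For fixed $A,B$ and $r<\infty$,
\[
\liminf_{N\to\infty}N^\alpha\E_N(A,B)\ge d_n^{-\alpha}\gamma_{\alpha,r}(2\pi)^n|\Omega|^{\alpha+1/r}.
\]
In particular, for $n\le1$ the limit in \eqref{eq:smooth} exists and equality holds.
\item[\rm(iii)] For all $n,r$ and large $N$, $\E_N(A,B)\asymp(N+\Lambda)^nN^{-s}$ uniformly for $\Delta\le(1-\eps)N$.
\item[\rm(iv)] For all $n,r$ and large $N$, $\E_N(A,B)\ge c_\eps>0$ whenever $\Delta\ge(1+\eps)N$.
\end{itemize}
\end{theorem}

For $r<\infty$ we must convert the count of sign changes into an error bound without losing a constant factor. Let $a,\ell\in C(\overline\Omega)$, where $\ell$ is real and has finitely many zeros. Define
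\[
\Gamma(\nu;a,\ell)=\inf\Big\{\|a\|_{L^r(\Omega\setminus E)}:\ E\subset\Omega\text{ measurable},\ \int_E|\ell|\le\nu\Big\}.
\]
A set on which $|\ell|$ has small integral has small measure, so $\Gamma$ is continuous in $\nu\ge0$. It is positive if $a\ne0$ almost everywhere and $\nu<\int_\Omega|\ell|$.

\begin{lemma}\label{lem:osc}
Let $r<\infty$. Along a sequence $K\to\infty$, let $\psi_K\in C^1(\overline\Omega)$ be real with $\psi_K'/(2\pi K)\to\ell$ uniformly, and let $v_K\in\G_{N_K,n}$ with $\limsup N_K/K\le\nu$. Then
\[
\liminf\|ae^{i\psi_K}-v_K\|_{L^r(\Omega)}\ge\Gamma(d_n\nu;a,\ell).
\]
\end{lemma}

\begin{proof}
Both sides are $1$-Lipschitz in $a\in L^r$. By the Stone--Weierstrass theorem we may therefore assume $a=qe^{i\varphi}$, where $\varphi$ is real and smooth, and $q$ is a real sum of $N_0$ Gaussians that is positive on $\overline\Omega$. Absorb $\varphi$ into $\psi_K$.

Fix $\theta\in[0,2\pi]$, and put $V=\Repart(e^{i\theta}v_K)/q$ and $t=(\psi_K+\theta)/(2\pi)$. Lemma~\ref{lem:sign}, applied to $\Repart(e^{i\theta}v_K)-cq$, shows that $V-c$ has at most $2d_n(N_K+N_0)$ sign changes in $\Omega$, for every real $c$.

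Let $\eta>0$. Remove from $\overline\Omega$ open intervals about the zeros of $\ell$, on which $|\ell|$ has total integral at most $\eta$. On the rest, $dt/dx=K\ell\,(1+o(1))$. Up to a set of measure $O(1/K)$, the rest is a disjoint union of intervals $Q$, each mapped bijectively by $t$ onto some $(k-\frac12,k+\frac12)$, $k\in\Z$. Let $Z_Q(c)$ be the number of sign changes of $V-c$ in $Q$. For $|c|<1$ put
\[
w(c)=r\int_{\{|t|<1/2,\ \cos2\pi t>|c|\}}(\cos2\pi t-|c|)^{r-1}dt .
\]
Then $\int_{-1}^1w(c)\,dc=\int_0^1|\cos2\pi t|^rdt=:c_r$.

On $Q$, the function $\cos2\pi t-c$ has signs $-,+,-$ on three consecutive intervals. Their masses for the measure $r|\cos2\pi t-c|^{r-1}dt$ are at least $w(c)/2$, $w(c)$ and $w(c)/2$. Consider the set where $(\cos2\pi t-c)(V-c)\le0$. If $Z_Q(c)=0$, it contains the middle interval or both outer ones. If $Z_Q(c)=1$, it contains at least one of the three. Its mass is thus always at least $w(c)(1-Z_Q(c)/2)_+$. Integrate in $c$, using the identity
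\[
|y-y'|^r=\int_\R r|y-c|^{r-1}\mathbf 1_{(y-c)(y'-c)\le0}\,dc .
\]
This gives
\[
\int_{t(Q)}|\cos2\pi t-V|^rdt\ge c_r(1-\rho_Q),\qquad\rho_Q=\frac1{c_r}\int_{-1}^1w(c)\min\Big(1,\frac{Z_Q(c)}2\Big)dc .
\]
Here $0\le\rho_Q\le1$ and $\sum_Q\rho_Q\le d_n(N_K+N_0)$.

Let $E$ consist of a subinterval of length $\rho_Q|Q|$ of each $Q$, together with the part of $\Omega$ outside all the $Q$. On each $Q$, the functions $q$, $\ell$ and $dt/dx$ are constant up to factors $1+o(1)$, and $K\int_Q|\ell|=1+o(1)$. Hence $\int_E|\ell|\le d_n\nu+2\eta$ for large $K$. Uniformly in $\theta$,
\[
\int_\Omega\big|\Repart\big(e^{i\theta}(qe^{i\psi_K}-v_K)\big)\big|^r\ge(c_r-o(1))\int_{\Omega\setminus E}q^r\ge(c_r-o(1))\,\Gamma(d_n\nu+2\eta;a,\ell)^r .
\]
The average of $|\Repart(e^{i\theta}z)|^r$ over $\theta$ is $c_r|z|^r$. Average over $\theta$ and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
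The upper bounds are Theorems~\ref{thm:main} and~\ref{thm:smooth}. Under (G$_0$), every $v\in\Sigma_N(\D_A)$ satisfies $e^{i\Phi_A}v^{(j)}\in\G_{N,j}$. By \eqref{eq:lead}, for $|\xi|\ge1$,
\begin{equation}\label{eq:test}
E_N(e^{-i\Phi_B}e_\xi;\D_A)\ge\dist_{L^r(\Omega)}\big((2\pi\xi-\Phi_B')^ne^{i(\Theta+2\pi\xi x)},\G_{N,n}\big)-C(|\xi|+\Lambda)^{n-1}.
\end{equation}
We normalize these targets by \eqref{eq:tone}.

(i) If $\Theta$ is monotone, take $\xi=\pm(N+2-\Delta)/|\Omega|$ with $\xi\Theta'\ge0$ on $\Omega$. If $\Delta=o(N)$, take $\xi=(N+2+\Delta)/|\Omega|$. In both cases $|\xi|\sim(N-\Delta)/|\Omega|$, and $\Theta+2\pi\xi x$ changes by at least $2\pi(N+2)$ across $\Omega$. Its cosine takes the values $\pm1$ alternately at $2N+2$ points. By Lemma~\ref{lem:sign}, this cosine is at uniform distance at least $1$ from the real part of every element of $\G_{N,n}$. The right side of \eqref{eq:test} is therefore at least $(1-o(1))|2\pi\xi|^n$.

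(ii) Let $0<\rho<1$ and $\xi=K=d_nN/(\rho|\Omega|)$. Lemma~\ref{lem:osc} with $a=\ell=1$ gives
\[
\E_N(A,B)\ge(1-o(1))(2\pi)^n\xi^{-\alpha}\big((1-\rho)|\Omega|\big)^{1/r}.
\]
Maximize over $\rho$.

(iii) By H\"older's inequality it suffices to treat $r=1$. Suppose that $\E_N(A,B)=o((N+\Lambda)^nN^{-s})$ along a sequence. Take $K=N$ and $\xi=\pm(d_n+2)N/|\Omega|$, with the sign chosen so that $\max_{\overline\Omega}|2\pi\xi-\Phi_B'|=2\pi|\xi|+\Lambda$. Along a subsequence, the affine functions
\[
\frac{2\pi\xi-\Phi_B'}{2\pi|\xi|+\Lambda}\qquad\text{and}\qquad\frac{\Theta'+2\pi\xi}{2\pi N}
\]
converge uniformly to affine functions $p\not\equiv0$ and $\ell$, with $\int_\Omega|\ell|\ge d_n+1$. Then $\Gamma(d_n;p^n,\ell)>0$, and Lemma~\ref{lem:osc} with \eqref{eq:test} gives a contradiction.

(iv) Suppose that $\E_N(A,B)\to0$ along a sequence. The target $e^{-i\Phi_B}$ shows that $\dist_{L^1(\Omega)}(e^{i\Theta},\G_{N,0})\to0$. Put $K=\Delta$. Along a subsequence, $\Theta'/(2\pi K)$ tends to an affine $\ell$ with $\int_\Omega|\ell|=1$. Since $N/K\le1/(1+\eps)$, this contradicts Lemma~\ref{lem:osc} with $n=0$.
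\end{proof}

\subsection{Phase Matching and the Size of the Best Error}

We now turn to the chirp family of \cite{HLLS}. Let $\D_\lambda$ be the dictionary with $\Phi_A=-\pi\lambda x^2$, and let $f_\kappa=e^{i\pi\kappa x^2}u$. With $\Phi_B=-\pi\kappa x^2$ and $\delta=\kappa-\lambda$, we have $\Lambda\asymp|\kappa|$ and
\[
\Delta=\nu_*|\delta|,\qquad\nu_*=\int_\Omega|x|\,dx .
\]

\begin{theorem}[Threshold and limiting error for chirps]\label{thm:chirp}
Fix a Schwartz function $u$ and $1\le r<\infty$. Let $|\delta|\to\infty$ and $N/|\delta|\to\nu\in(0,\infty)$.
\begin{itemize}
\item[\rm(i)] If $\nu>\nu_*$ and {\rm(G)} holds, then $E_N(f_\kappa;\D_\lambda)=O(\br\kappa^nN^{-P})$ for every $P$. If $\nu<\nu_*$, {\rm(G$_0$)} holds, and $u\ne0$ almost everywhere in $\Omega$, then $\liminf E_N(f_\kappa;\D_\lambda)>0$.
\item[\rm(ii)] Suppose that $n=0$ or $\lambda=O(|\kappa|)$. Under {\rm(S)} or {\rm(G)},
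\[
\limsup\frac{E_N(f_\kappa;\D_\lambda)}{\br\kappa^n}\le\inf\Big\{\|(2\pi x)^nu\|_{L^r(\Omega\setminus E)}:\ \int_E|x|\,dx\le\nu\Big\}.
\]
Under {\rm(G$_0$)} with $n\le1$, the limit exists and equals the right side.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\delta$ has constant sign. The norm $\|f_\kappa\|_{s,B}$ is finite for every $s$ and does not depend on $\kappa$. The first claim of (i) thus follows from Theorem~\ref{thm:main} with $s=n+P$. The second follows from Lemma~\ref{lem:osc} with $n=0$, $K=|\delta|$, $a=u$ and $\ell=\pm x$.

For (ii), let $\eps>0$. By the continuity of $\Gamma$ and the regularity of Lebesgue measure, there are a finite union $E$ of disjoint compact intervals in $\Omega\setminus\{0\}$ and a smooth $\chi$ supported in $E$ such that
\[
\int_E|x|\,dx<\nu,\qquad\|(1-\chi)(2\pi x)^nu\|_{L^r(\Omega)}\le\Gamma(\nu;(2\pi x)^nu,x)+\eps .
\]
By Lemma~\ref{lem:red} we may assume (S). Apply Lemma~\ref{lem:wave} on each interval of $E$, with $\psi=\pm x^2/2$, $K=|\delta|$ and amplitude $\chi u$. For any $\eta>0$ and large $|\delta|$, this uses at most $N$ atoms. By \eqref{eq:mult}, it approximates $\chi f_\kappa$ within $C\eta(\br\lambda+|\delta|)^n\le C\eta\br\kappa^n$. By \eqref{eq:lead},
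\[
\br\kappa^{-n}\|(1-\chi)f_\kappa\|_{W^{n,r}(\Omega)}\longrightarrow\|(1-\chi)(2\pi x)^nu\|_{L^r(\Omega)},
\]
since $|\kappa|\to\infty$ when $n\ge1$. This proves the upper bound.

Finally, $e^{-i\pi\lambda x^2}f_\kappa^{(n)}=(2\pi i\kappa x)^nu\,e^{i\pi\delta x^2}+o(\br\kappa^n)$ uniformly on $\Omega$. Under (G$_0$), $e^{-i\pi\lambda x^2}v^{(n)}\in\G_{N,n}$ for each $v\in\Sigma_N(\D_\lambda)$. Since $d_n=1$ for $n\le1$, Lemma~\ref{lem:osc} gives the matching lower bound.
\end{proof}

For example, take $\Omega=(-1,1)$ and $u=e^{-x^2}$, the target of the third experiment in \cite{HLLS}. For the Gaussian dictionary the threshold is $N=|\kappa-\lambda|$. Since $|u|^2/|x|$ decreases in $|x|$, the optimal set for $n=0$ and $r=2$ is $E=[-\sqrt\nu,\sqrt\nu]$. The squared $L^2$ error therefore tends to $2\int_{\sqrt\nu}^1e^{-2x^2}dx$ for $0<\nu\le1$.

\begin{corollary}
Assume {\rm(S)}, or assume that $g$ is a Gaussian. For all $\kappa,\lambda\in\R$, $N\ge1$ and $u\in M^{\infty,1}_{1\otimes v_s}$,
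\[
E_N(f_\kappa;\D_\lambda)\le C\br\kappa^n\min\Big\{1,\Big(\frac{\br{\kappa-\lambda}}N\Big)^{s-n}\Big\}\|u\|_{M^{\infty,1}_{1\otimes v_s}}.
\]
\end{corollary}

\begin{proof}
The bound $C\br\kappa^n$ always holds by Lemma~\ref{lem:rep}, and it suffices when $\Delta>c_0N$. When $\Delta\le c_0N$, use Proposition~\ref{prop:order} and $N+\Lambda\le CN\br\kappa$.
\end{proof}

The phase estimate \cite[(3.26)]{HLLS} assumes a Gaussian $g$ and $r\ge2$, so the corollary applies to all its dictionaries. Since $\br\kappa\le2\br\lambda\br{\kappa-\lambda}$, the choice $s=n+\frac12$ improves that estimate by at least the factor $\br{\kappa-\lambda}^{1-1/r}$, on a larger space of envelopes.

\begin{remark}[Scope]
As in \cite[Theorem 3.1]{HLLS}, the weights are unrestricted. The upper bounds use large output coefficients, and no claim of numerical stability is made. The lower bounds concern the Gaussian dictionary. They show that the constants and the threshold cannot be improved over the classes {\rm(S)} and {\rm(G)}, although a particular activation may do better. The exact constant on the unit ball is not determined here for $n\ge2$, nor for finite $r$ outside the case $r=2$, $\alpha\le\frac12$. In those cases Theorem~\ref{thm:lower} gives the exact order and the threshold. Non-smooth activations combined with a non-Gaussian spatial window are not covered.
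\end{remark}

\end{document}
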